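\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rems}[theo]{Remarks}
\newcommand{\on}{{\rm on}}
\newcommand{\off}{{\rm off}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\CQFD}{\hfill $\square$}

\begin{document}

\title{Measuring the Hurst index of on-off network traffic:\\
optimal rates under slow, intermediate and fast scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The total rate of $m$ i.i.d.\ stationary on-off sources is recorded
continuously on $[0,T]$, without source labels. The on-periods have tail
$\kappa x^{-\alpha}(1+O(x^{-\beta}))$, with $1<\alpha<2$ and $\beta>0$
known. The off-periods have an unknown law with a moment of order greater
than one, and the cycle length satisfies Cram\'er's condition. We prove
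that the minimax rate, in probability, for estimating $\alpha$ is
\[
\max\big\{(mT)^{-\beta/(2\beta+\alpha)},\;T^{-\beta/(2\beta+1)}\big\},
\]
uniformly in $m$. Additional sources improve the rate until the connection
rate becomes intermediate at the optimal time scale, and not afterwards.
When the on-periods have the heavier tail, this is the optimal rate for the
Hurst index. It is also attained when they have the lighter tail, although
$\alpha$ is then absent from the three scaling limits. The same rate holds
for the stationary infinite source Poisson model with unit transmission
rates, observed continuously or at integer times. For that model this
answers a question of Fa\"y, Roueff and Soulier.
\end{abstract}

\section{Introduction}

Since the Ethernet study of Leland, Taqqu, Willinger, Wilson (1994)
\cite{LTWW}, long memory in packet traffic has been reported mainly through
one number, the Hurst index $H$. Its usual explanation is that a link
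carries many independent sources which switch between transmission and
silence. If the heavier of the two period distributions has tail index
$\alpha\in(1,2)$, then $H=(3-\alpha)/2$. The index is normally measured on
the total traffic, which does not show which source caused which change of
rate. This paper asks how accurate such a measurement can be, and how the
answer depends on the number $m$ of sources and on the length $T$ of the
trace.

The fluctuations of the total traffic are well understood. After the
iterated limits of Taqqu, Willinger, Sherman (1997) \cite{TWS}, it was shown
by Mikosch, Resnick, Rootz\'en, Stegeman (2002) \cite{MRRS} that the
workload on a time scale $u$ resembles fractional Brownian motion if
$m\gg u^{\alpha-1}$ and a stable L\'evy process if $m\ll u^{\alpha-1}$.
Dombry and Kaj (2011) \cite{DK} obtained fractional Poisson motion when
$m$ is proportional to $u^{\alpha-1}$, by comparing the workload with the
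renewal counting process studied by Gaigalas and Kaj (2003) \cite{GK}.
Extensions to other inputs are found in Kaj and Taqqu (2008) \cite{KT} and
Leipus, Pilipauskait\.e, Surgailis (2023) \cite{LPS}.

For the statistical problem there are two natural guesses. Suppose that the
tail of the periods is a power up to a relative error $O(x^{-\beta})$. The
trace contains of the order of $mT$ periods, and from a sample of that size
the best rate for $\alpha$ is $(mT)^{-\beta/(2\beta+\alpha)}$, by Hall and
Welsh (1984) \cite{HW}. For a Gaussian time series whose spectrum satisfies
the analogous condition, the best rate is $T^{-\beta/(2\beta+1)}$, by
Giraitis, Robinson, Samarov (1997) \cite{GRS}, and here $m$ plays no role.
Weak convergence cannot decide between the two guesses. The trace contains
the exact times of all switches, which the scaling limits forget and which
an estimator is free to use.

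The closest earlier work is Fa\"y, Roueff, Soulier (2007) \cite{FRS}. They
obtain rates of convergence for a wavelet estimator in the infinite source
Poisson model with a fixed arrival rate, and leave the best possible rate
as an open question \cite[Remark 4.2]{FRS}. Recovering a duration law from
unmatched arrivals and departures is an older problem, see Brown (1970)
\cite{Br} and Bingham and Pitts (1999) \cite{BP}. Goldenshluger (2016)
\cite{Go} points out that lower bounds for it are obstructed by the lack of
a usable likelihood, and proves one for a Gaussian substitute. Mandjes and
Wang (2024) \cite{MW} estimate parametric on- and off-distributions from
aggregate counts by the method of moments.

We show that the optimal rate is the worse of the two guesses, for every
$m$, and that the change from one to the other occurs at the intermediate
scaling of \cite{DK}. The lower bound rests on a total variation inequality
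which is uniform in $m$ and sharp at every time scale. The upper bound is
built on a term which appears in \cite{DK} as a negligible remainder. It
separates the on-periods from the off-periods, so that no order between
their tails has to be assumed. Section 2 fixes the model and recalls the
earlier results. Section 3 contains the theorems, the estimator and the
idea of the proof. Sections 4 and 5 give the proofs for the on-off model
and the Poisson model.

\section{The traffic models and background results}

A source alternates between on- and off-periods whose lengths are
independent and strictly positive, with laws $F_\on,F_\off$ and finite
means $\mu_\on,\mu_\off$. We write $X$ and $Y$ for generic independent
lengths, $Z=X+Y$, $\mu=\mu_\on+\mu_\off$ and $\bar F=1-F$. The source is
stationary and defined on the whole line. Its on-periods are $[s_n,e_n)$,
$n\in\mathbb Z$, and $X_n=e_n-s_n$, $Y_n=s_{n+1}-e_n$, $Z_n=X_n+Y_n$. Let
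$I$ be the indicator of the on-state, $W(dt)=I(t)\,dt$ the workload, and
$N$ the counting measure of the times $s_n$.

For $s<e$, let $I_{s,e}$ be a random trajectory which is on during $[s,e)$
and is continued backwards from $s$ and forwards from $e$ by two
independent alternating sequences, each starting with an off-period.
Campbell's formula reads
\begin{equation}\label{campbell}
\E\sum_n\Phi(s_n,e_n,I)=\frac1\mu\iint\E\,\Phi(s,s+x,I_{s,s+x})\,ds\,F_\on(dx).
\end{equation}

Independent copies carry a superscript $j$, and sums of $m$ copies a
subscript $m$, as in $I_m=\sum_{j=1}^mI^j$. The \emph{trace} is the path
$(I_m(t))_{0\le t\le T}$. Almost surely no two sources switch at the same
time, so the trace determines $W_m$ and $N_m$ on $(0,T]$.

Fix $1<\gamma<\gamma'<2$, $\beta>0$ and $K\ge2$. Let $\mathcal P$ be the
class of pairs $(F_\on,F_\off)$ such that, for some
$\alpha\in[\gamma,\gamma']$ and $\kappa\in[1/K,K]$,
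\begin{gather}
|\bar F_\on(x)-\kappa x^{-\alpha}|\le Kx^{-\alpha-\beta}\quad(x>0),
\qquad\mu_\on\ge1/K,\tag{A1}\\
\bar F_\off(x)\le Kx^{-\gamma}\quad(x>0),\qquad\mu_\off\ge1/K,\tag{A2}\\
|\E e^{i\omega Z}|\le1-1/K\quad(|\omega|\ge1).\tag{A3}
\end{gather}
The two tail bounds are automatic for $x<1$. The off-periods may have a
heavier or a lighter tail than the on-periods, and it need not be regularly
varying.

In the \emph{infinite source Poisson model}, sessions $[s,s+x)$ are the
points of a Poisson measure with intensity $\lambda\,ds\,F_\on(dx)$ on
$\mathbb R\times(0,\infty)$, and the traffic rate $S(t)$ is the number of
sessions containing $t$.

The next two results are quoted for comparison and are not used in the
proofs.

\begin{theo}[\rm Mikosch {\it et al.}; Dombry-Kaj]\label{theo:limits}
Let $\bar F_\on(x)\sim\kappa x^{-\alpha}$ and let $\bar F_\off$ be regularly
varying with index $-\alpha_\off$, where $1<\alpha<\alpha_\off<2$. Let
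$m,u\to\infty$. After normalization, the process
$W_m(0,ut]-mut\mu_\on/\mu$ converges in finite-dimensional distributions to
fractional Brownian motion, to an $\alpha$-stable L\'evy process, or to a
rescaled fractional Poisson motion, according as $m/u^{\alpha-1}$ tends to
$\infty$ (fast rate), to $0$ (slow rate), or to a positive constant
(intermediate rate).
\end{theo}

\begin{theo}[\rm Fa\"y-Roueff-Soulier]\label{theo:FRS}
In the Poisson model with $\lambda=1$, assume {\rm(A1)} with
$\beta\ne2-\alpha$ and put $b=\min(\beta,2-\alpha)$. From continuous or
from integer-time observations, a suitably tuned wavelet estimator of
$\alpha$ has error $O_P(T^{-b/(2b+\alpha)})$.
\end{theo}

The second statement is the case of unit transmission rates in Theorem 4.2
and Lemma 4.3(i) of \cite{FRS}.

\section{Optimal rates for the tail index}

Define the time scale $u_*$ and the rate $\rho$ by
\begin{equation}\label{rate}
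u_*=\min\big\{(mT)^{1/(2\beta+\alpha)},\;T^{1/(2\beta+1)}\big\},
\qquad \rho=\rho(\alpha,m,T)=u_*^{-\beta}.
\end{equation}

\begin{theo}\label{theo:main}
{\rm(i)} There is an estimator $\hat\alpha$, depending only on the trace
and on $\beta$, such that
\[
\lim_{x\to\infty}\ \limsup_{T\to\infty}\ \sup_{m\ge1}\ \sup_{\mathcal P}\
\PP\big(|\hat\alpha-\alpha|>x\rho\big)=0.
\]
{\rm(ii)} Fix $\alpha\in[\gamma,\gamma')$, let $K$ be large enough
(depending on $\alpha$), and fix any $F_\off$ satisfying {\rm(A2)}. There
are $\eta>0$ and $T_0$ with the following property. For all $T\ge T_0$ and
$m\ge1$, the class $\mathcal P$ contains two models with this $F_\off$, the
same $\mu_\on$, and indices $\alpha$ and $\alpha+2\eta\rho$, whose traces
are within total variation distance $1/3$. Hence every estimator, under one
of the two models, errs by at least $\eta\rho$ with probability at least
$1/3$.
\end{theo}

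\begin{theo}\label{theo:poisson}
Both assertions of Theorem \ref{theo:main} hold for the infinite source
Poisson model under {\rm(A1)} alone, with $m$ replaced by the arrival rate
$\lambda\ge1$. The estimator uses $S(t)$ only at integer times in $[0,T]$,
and the lower bound holds for the whole path on $[0,T]$.
\end{theo}

\begin{Rems}
{\rm The values of $\rho$ at the two indices in (ii) are asymptotically
equal, so the bounds match. The two terms in (\ref{rate}) coincide when
\[
m=T^{(\alpha-1)/(2\beta+1)},\qquad\mbox{that is, when }\ m=u_*^{\alpha-1}.
\]
This is the intermediate connection rate at the time scale $u_*$. With
fewer sources, the trace gives the same rate as $mT$ directly observed
periods. With more sources the rate no longer improves. In particular, for
fixed $T$ no estimator is uniformly consistent as $m\to\infty$.

The threshold lies well below the value $T^{\alpha-1}$ which governs the
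appearance of the whole trace. In the setting of Theorem \ref{theo:limits},
if $T^{(\alpha-1)/(2\beta+1)}\ll m\ll T^{\alpha-1}$, the workload on
$[0,T]$ has a stable limit but the optimal rate is the Gaussian one.

If both tails are of power type, then
$H=(3-\min(\alpha,\alpha_\off))/2$. For $\alpha\le\alpha_\off$ part (i)
thus estimates $H$, and for $\alpha<\alpha_\off$ part (ii) shows that the
rate is optimal. For $\alpha>\alpha_\off$, the three limits depend on
$F_\on$ only through its mean, and yet $\alpha$ can be estimated at the
same rate $\rho$. If $m$ is known, the theorem applied to $m-I_m$ gives the
corresponding result for the off-periods.

Theorem \ref{theo:poisson} shows that the rate in Theorem \ref{theo:FRS} is
optimal for $\beta<2-\alpha$, and that the cap $2-\alpha$ can be removed
under both observation schemes. We do not treat sharp constants, adaptation
to unknown $\beta$, random transmission rates, or upper bounds for sampled
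on-off traffic.}
\end{Rems}

\paragraph{\bf The estimator.}
Let $\phi(z)=\int_0^\infty e^{-zx}\bar F_\on(x)\,dx$. Put
$k=\lceil\beta\rceil+2$ and define weights $w_l$ by
$\psi(x)=e^{-x}(1-e^{-x})^k=\sum_{l=1}^{k+1}w_le^{-lx}$. Then
$\sum_lw_l=0$, and by (A1)
\begin{equation}\label{bias}
\Psi(u):=\sum_lw_l\,\phi(l/u)=\int_0^\infty\psi(x/u)\bar F_\on(x)\,dx
=\kappa u^{1-\alpha}\Big(\int_0^\infty\frac{\psi(x)}{x^{\alpha}}\,dx+O(u^{-\beta})\Big).
\end{equation}
To estimate $\Psi(u)$, let $J=(T/2,T]$ and, for a signed measure $\nu$, put
\[
V_z\nu(t)=z\int_{(-\infty,t]}e^{-z(t-s)}\nu(ds),\qquad
\langle g,\nu\rangle=\int_Jg\,d\nu-\frac{\nu(J)}{|J|}\int_Jg\,dt.
\]
The observable version $\widehat V_z\nu$ is obtained by replacing $\nu$ on
$(-\infty,0]$ with $T^{-1}\nu(0,T]\,ds$. Set
\[
n=N_m(J),\qquad\hat c=W_m(J)/n,\qquad\widehat R=W_m-\hat cN_m,\qquad
A_z=I_m-\widehat V_zW_m,
\]
\[
\hat a(z)=\frac{\langle A_z,N_m\rangle}{n},\qquad
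\hat\phi(z)=\frac{\langle A_z,W_m\rangle}{\langle A_z,N_m\rangle},
\]
and introduce the correction
\[
\Gamma(z,\phi,a,c)=(\phi-c)z\phi a-(\phi-c)^2\,\frac{1-(1-z\phi)a}{\phi}.
\]
With $z_l=l/u$, define
\[
\widehat\Psi(u)=-\sum_lw_l\Big\{\frac1n\langle\widehat V_{z_l}\widehat R,\widehat R\rangle
+\Gamma\big(z_l,\hat\phi(z_l),\hat a(z_l),\hat c\big)\Big\},\qquad
\hat\alpha(u)=1+\log_2\frac{\widehat\Psi(u)}{\widehat\Psi(2u)}.
\]
Estimates of $\alpha$ are projected onto $[1,2]$, and set to $3/2$ when
undefined. Finally, let
$\tilde\alpha=\hat\alpha(\lceil T^{1/(2\beta+2)}\rceil)$, let $\hat u$ be
the largest power of two not exceeding
\begin{equation}\label{uhat}
\min\big\{n^{1/(2\beta+\tilde\alpha)},\;T^{1/(2\beta+1)}\big\},
\end{equation}
and take $\hat\alpha=\hat\alpha(\hat u)$.

\paragraph{\bf Heuristics of the proof of Theorem \ref{theo:main}.}
Using periods of length about $u$ causes a bias $u^{-\beta}$. The trace
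contains about $mTu^{-\alpha}$ such periods, spread over $T/u$ windows of
length $u$. The ratio of these two numbers is $m/u^{\alpha-1}$. If it is
small, the long periods are isolated and each counts as one observation. If
it is large, they overlap, their starts cannot be matched with their ends,
and each window counts as one observation. The stochastic error should
therefore be
\begin{equation}\label{eps}
\varepsilon=\varepsilon(u)=\sqrt{u^\alpha/(mT)}+\sqrt{u/T},
\end{equation}
and balancing it against the bias gives (\ref{rate}).

The lower bound exploits the fact that two sources which are on at the same
time can exchange their futures without altering the trace. This lets us
replace the score, a sum of $m$ terms, by a degenerate $U$-statistic whose
variance is bounded in $m$. The exchange of paths is a classical device of
Karlin and McGregor (1959) \cite{KM}. Passing from two summands to $m$
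through the Hoeffding decomposition follows Dembo, Kagan, Shepp (2001)
\cite{DKS} and Johnson (2020) \cite{Jo}, who treat sums of real variables.

For the upper bound, consider
\[
R=W-\mu_\on N.
\]
Up to boundary terms, $R(0,t]$ is the sum of $X_n-\mu_\on$ over the cycles
begun in $(0,t]$. For the lighter of the two tails, this is the sum
discarded in Lemma 4.1 of \cite{DK}. The off-periods only affect the times
at which its terms arrive, so its energy per cycle at scale $u$ reflects
$F_\on$. The term $\Gamma$ removes what remains of the feedback through the
renewal structure.

\section{Proof of Theorem \ref{theo:main}}

We use three lemmas. The first gives the lower bound and needs no tail
assumption.

\begin{lem}\label{lem:info}
Let $F_\on$ have density $f$. Let $G_i$ be finitely many $C^2$ functions,
with $G_i$ supported in $[u_i,4u_i]$ and $0<u_i\le T$. Suppose that
$h=\sum_iG_i''$ satisfies $|h|\le f/2$, and that
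$\underline f_i=\inf_{[u_i/2,5u_i]}f>0$. Then, for every $F_\off$ with
finite mean and every $m$, the total variation distance between the traces
with on-densities $f$ and $f+h$ is at most
\[
C\sum_i\left(\frac{T\|G_i''\|_2^2}{\underline f_i}\,
\min\Big\{\frac m\mu,\ \frac1{u_i^2\underline f_i}\Big\}\right)^{1/2},
\]
where $C$ is an absolute constant.
\end{lem}

In the other two lemmas the model belongs to $\mathcal P$, and constants
depend only on $\gamma,\gamma',\beta,K$. We take $u\le T$ larger than such
a constant, let $z$ be one of the numbers $z_l$, and write
$\delta=u^{(1-\alpha)/2}$. Since $\bar F_\on(x)\le Cx^{-\alpha}$,
\begin{equation}\label{basic}
0\le\mu_\on-\phi(z)\le C\delta^2,\qquad z\le C\delta^2,\qquad
\E\min(X,x)^2\le Cx^{2-\alpha}\quad(x>0).
\end{equation}
For one source define
\[
a_z=I-V_zW,\qquad b_z=V_zN,\qquad
g_z(t)=e^{-z(t-s_n)}\quad(s_n\le t<s_{n+1}),
\]
and put $p_z=1-\E e^{-zZ}$, $a_z^*=(1-\E e^{-zY})/p_z$, $b_z^*=z/p_z$. By
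(A1) and (A2), the numbers $p_z/z$, $a_z^*$ and $\phi(z)$ are bounded above
and away from zero. From $\E e^{-zX}=1-z\phi(z)$ we get
$\phi(z)b_z^*+(1-z\phi(z))a_z^*=1$. Hence, for every real $c$,
\begin{equation}\label{algebra}
(\phi(z)-c)(a_z^*+cb_z^*)=\phi(z)-c+\Gamma(z,\phi(z),a_z^*,c).
\end{equation}

\begin{lem}\label{lem:single}
For $\xi\in\{a_z,b_z,g_z\}$, the variable
$M(\xi)=\int_J\xi\,(dW-\phi(z)\,dN)$ is centered and
$\E M(\xi)^2\le CTu^{2-\alpha}$. For $\xi\in\{a_z,b_z\}$,
\[
\E\Big|\int_J\xi\,dN-\xi^*N(J)\Big|\le C\sqrt{uT}.
\]
\end{lem}

The spectral density $f_\nu$ of a stationary random measure $\nu$ is
normalized by
$\Var\int\varphi\,d\nu=\int|\hat\varphi|^2f_\nu\,d\omega$, where
$\hat\varphi(\omega)=\int e^{-i\omega t}\varphi(t)\,dt$. A process $\xi$ is
identified with $\xi(t)\,dt$. Let $D=\sum_lw_lV_{z_l}$, and assign the
weights
\[
v(R)=v(DR)=\delta,\qquad v(N)=v(DN)=v(a_z)=1.
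\]

\begin{lem}\label{lem:cross}
The measures $N$ and $R$ have spectral densities, and
\begin{equation}\label{spectra}
f_N(\omega)\le C(1+|\omega|^{\gamma-2}),\qquad
f_R(\omega)\le C(1+|\omega|^{\alpha-2}).
\end{equation}
For $\xi\in\{a_z,DR,DN\}$ and $\nu\in\{R,N\}$,
\begin{equation}\label{diagonal}
\E\Big|\langle\xi_m,\nu_m\rangle-\sum_{j=1}^m\int_J\xi^j\,d\nu^j\Big|
\le Cm\sqrt{uT}\,v(\xi)v(\nu).
\end{equation}
\end{lem}

\paragraph{\bf Proof of Theorem \ref{theo:main}(i).}
It suffices to show that $\hat\alpha-\alpha=O_P(\rho)$ along every sequence
$T\to\infty$, with $m$ and the model in $\mathcal P$ allowed to vary. First
let $u\to\infty$ be deterministic with $u=O(u_*)$. Then
$\varepsilon=O(\rho)\to0$ in (\ref{eps}). By (\ref{spectra}),
$\Var N(J)\le CT^{3-\gamma}$, so $n=(1+o_P(1))\,mT/(2\mu)$. Lemma
\ref{lem:single} and the independence of the sources give
\begin{equation}\label{sums}
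\sum_jM^j(\xi)=O_P(n\varepsilon\delta^2),\qquad
\sum_j\int_J\xi^j\,dN^j=n\big(\xi^*+O_P(\varepsilon)\big),
\end{equation}
for the respective $\xi$ of that lemma.

We may replace $\widehat V_z$ by $V_z$. Indeed, for $\nu,\nu'\in\{W,N\}$,
\[
\langle V_z\nu_m-\widehat V_z\nu_m,\nu_m'\rangle
=\big(V_z\nu_m(0)-\nu_m(0,T]/T\big)\,\langle e^{-z\,\cdot},\nu_m'\rangle.
\]
Each factor is a sum of $m$ centered i.i.d.\ variables. Their variances are
at most $Cm$ and $CmT^2e^{-zT}$, by (\ref{spectra}) and $W=R+\mu_\on N$.
The product is therefore $O_P(ne^{-T/(2u)})$. As $u=O(T^{1/(2\beta+1)})$,
this is $o_P(n\varepsilon\delta^2)$.

Next,
\[
W_m(J)-\phi(z)n=\sum_jM^j(g_z)+\sum_j\int_J(1-g_z^j)\,dW^j.
\]
The last sum is nonnegative, with mean $m|J|(\mu_\on-\phi(z))/\mu$. By
(\ref{basic}) and (\ref{sums}),
\begin{equation}\label{chat}
\hat c-\phi(z)=O_P(\delta^2),\qquad\hat c-\mu_\on=O_P(\delta^2).
\end{equation}
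Apply (\ref{diagonal}) with $\xi=a_z$, noting that
$W-\phi(z)N=R+(\mu_\on-\phi(z))N$. Together with (\ref{sums}) this gives
$\langle A_z,N_m\rangle=n(a_z^*+O_P(\varepsilon))$ and
$\langle A_z,W_m-\phi(z)N_m\rangle=O_P(n\varepsilon\delta)$. Thus
\begin{equation}\label{first}
\hat a(z)-a_z^*=O_P(\varepsilon),\qquad
\hat\phi(z)-\phi(z)=O_P(\varepsilon\delta).
\end{equation}

Since $\widehat R=R_m+(\mu_\on-\hat c)N_m$, bilinearity, (\ref{diagonal})
and (\ref{chat}) yield
\[
\langle D\widehat R,\widehat R\rangle
=\sum_j\int_JD(W^j-\hat cN^j)\,d(W^j-\hat cN^j)+O_P(n\varepsilon\delta^2).
\]
We have $V_z(W-cN)=I-a_z-cb_z$ and $\sum_lw_l=0$. So the sum over $j$
equals
\[
-\sum_lw_l\sum_j\Big\{M^j(a_{z_l})+\hat cM^j(b_{z_l})
+(\phi(z_l)-\hat c)\int_J(a^j_{z_l}+\hat cb^j_{z_l})\,dN^j\Big\}.
\]
Inserting (\ref{sums}), (\ref{chat}) and (\ref{algebra}), we obtain
\[
-\frac1n\langle D\widehat R,\widehat R\rangle
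=\Psi(u)+\sum_lw_l\,\Gamma(z_l,\phi(z_l),a^*_{z_l},\hat c)+O_P(\varepsilon\delta^2).
\]
Now replace $\phi,a^*$ by $\hat\phi,\hat a$ inside $\Gamma$. By
(\ref{chat}) and (\ref{first}), the first term of $\Gamma$ changes by
$O_P(z\varepsilon)$ and the second by
$O_P(\varepsilon\delta^3+\varepsilon^2\delta^2)$. Both are
$O_P(\varepsilon\delta^2)$. Hence
$\widehat\Psi(u)=\Psi(u)+O_P(\varepsilon u^{1-\alpha})$, and (\ref{bias})
gives
\begin{equation}\label{fixedscale}
\hat\alpha(u)-\alpha=O_P\big(u^{-\beta}+\varepsilon(u)\big).
\end{equation}

It remains to account for the choice of scale. We have
$T^{1/(2\beta+2)}\le u_*$, so (\ref{fixedscale}) shows that
$(\tilde\alpha-\alpha)\log T\to0$ in probability. The minima in
(\ref{rate}) and (\ref{uhat}) do not change if $mT$ and $n$ are truncated
at $T^2$. Therefore $C^{-1}\le\hat u/u_*\le C$ with probability tending to
one. This range contains a bounded number of powers of two, and at each of
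them (\ref{fixedscale}) is $O_P(\rho)$. \CQFD

\paragraph{\bf Proof of Theorem \ref{theo:main}(ii).}
Put $u=u_*$ and $\tau=2\eta u^{-\beta}$, with $0<\eta\le1$. Then
$u\to\infty$ and $\tau\log T\to0$, uniformly in $m$. Let $\chi$ be smooth,
equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\[
f_0(x)=\alpha x^{-\alpha-1}1_{\{x\ge1\}},\qquad
G(x)=\frac{x^{1-\alpha}}{\alpha-1}\,\chi(x/u)\big((x/u)^{-\tau}-1\big),\qquad
f_1=f_0+G''.
\]
For $x\ge u$ and $q=0,1,2$,
\begin{equation}\label{Gbound}
|G^{(q)}(x)|\le C\tau\,(1+\log(x/u))\,x^{1-\alpha-q}.
\end{equation}
Also $\int G''=\int xG''=0$. For large $T$ it follows that $f_1$ is a
probability density with the same mean as $f_0$. For $x\ge2u$ its tail
$\bar F_1(x)$ equals $\kappa_1x^{-\alpha-\tau}$, where
$\kappa_1=u^\tau(\alpha+\tau-1)/(\alpha-1)\to1$. For $1\le x\le2u$,
\[
|\bar F_1(x)-\kappa_1x^{-\alpha-\tau}|
\le C\tau\,(1+\log(2u/x))\,x^{-\alpha}\le C\eta\,x^{-\alpha-\tau-\beta}.
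\]
So (A1) holds for both densities if $\eta$ is small. If $K$ is large, the
characteristic function of $f_0$ has modulus at most $1-2/K$ for
$|\omega|\ge1$. Since $\|f_1-f_0\|_1\le2u^{-\alpha}$, both models satisfy
(A3) for large $T$.

Let $u_i=2^{i-1}u$ and $G_i(x)=G(x)(\chi(x/u_i)-\chi(x/u_{i+1}))$, for
those $i\ge0$ with $u_i\le T$. Then $G_i$ is supported in $[u_i,4u_i]$ and
$\sum_iG_i=G$ on $[0,T]$. By (\ref{Gbound}),
$|G_i''|\le C\tau(i+1)u_i^{-\alpha-1}$, so $h=\sum_iG_i''$ satisfies
$|h|\le f_0/2$ for large $T$. The law of the trace depends on $F_\on$ only
through $\mu_\on$ and the restriction of $F_\on$ to $[0,T]$, because the
residual on-time at $0$ has defective density $\bar F_\on/\mu$. Hence $f_1$
and $f_0+h$ give the same trace law. We apply Lemma \ref{lem:info} with
$\underline f_i=\alpha(5u_i)^{-\alpha-1}$ and $m/\mu\le m$. The total
variation distance is at most
\begin{equation}\label{tv}
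C\tau\sum_i(i+1)\min\{mTu_i^{-\alpha},T/u_i\}^{1/2}
\le C\tau\min\{mTu^{-\alpha},T/u\}^{1/2}\le C\eta,
\end{equation}
as the last minimum equals $u^{2\beta}$. Choose $\eta$ so that
$C\eta\le1/3$. No value is at distance less than $\eta\rho$ from both
indices, so the two error probabilities of any estimator add up to at least
$2/3$. \CQFD

\paragraph{\bf Proof of Lemma \ref{lem:info}.}
The densities $f_\theta=f+\theta h$, $0\le\theta\le1$, have a common mean
and satisfy $f_\theta\ge f/2$. The on-period containing $0$, if there is
one, has defective density $f_\theta(e-s)/\mu$, and the later periods are
drawn independently. So the likelihood ratio of the periods meeting $[0,T]$
is the product of $(f_\theta/f)(X_n)$ over the on-periods with $s_n\le T$
and $e_n>0$. Since $h$ vanishes near zero, the number of factors different
from one is bounded. For a functional $\Phi$ of the trace with
$0\le\Phi\le1$, we may therefore differentiate:
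\[
\frac d{d\theta}\E_\theta\Phi=\sum_i\E_\theta\Big[\Phi\sum_{j=1}^m\sigma_i(I^j)\Big],
\qquad
\sigma_i(I)=\sum_{n:\,s_n\le T,\,e_n>0}\frac{G_i''(X_n)}{f_\theta(X_n)}.
\]
We fix $i$ and $\theta$ and drop them from the notation. Thus $G$ is
supported in $[u,4u]$, and the on-density $f$ is at least $\underline f/2$
on $[u/2,5u]$. It is enough to prove
\begin{equation}\label{goal}
\Big(\E\Big[\Phi\sum_j\sigma(I^j)\Big]\Big)^2\le
C\,\frac{T\|G''\|_2^2}{\underline f}\min\Big\{\frac m\mu,\frac1{u^2\underline f}\Big\}.
\end{equation}

By (\ref{campbell}), $\E\sigma=\mu^{-1}\int(T+x)G''(x)\,dx=0$. In
$\E\sigma^2$, the product of two distinct terms has mean zero, as we see by
integrating over the length of the later period. Hence
$\E\sigma^2=\mu^{-1}\int(T+x)G''(x)^2f(x)^{-1}dx$, and the Cauchy-Schwarz
inequality gives the bound with $m/\mu$. The other bound takes three steps.

\smallskip\noindent\emph{Localization.}
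Let $\varphi$ be smooth and supported in $[-1,1]$, with
$\sum_{q\in\mathbb Z}\varphi(x-q)=1$, and put $\ell=u/8$. For integers
$q,q'$, let $Q$ be the square of side $2\ell$ centered at $(q\ell,q'\ell)$,
and set
\[
h_Q(s,e)=-\partial_s\partial_e\big[\varphi(s/\ell-q)\,\varphi(e/\ell-q')\,G(e-s)\big].
\]
This function is supported in $Q$ and has zero marginals:
\begin{equation}\label{marginals}
\int h_Q(s,e)\,ds=\int h_Q(s,e)\,de=0.
\end{equation}
We keep only the finitely many squares with $h_Q\not\equiv0$ which meet
$\{s\le T,\,e>0\}$. On that region $\sum_Qh_Q(s,e)=G''(e-s)$. On each
square kept we have $u/2\le e-s\le5u$ and $-6u\le s\le T+u$. The squares
have bounded overlap, and Poincar\'e's inequality gives
$u^{-2}\|G\|_2+u^{-1}\|G'\|_2\le C\|G''\|_2$. Hence
\begin{equation}\label{energy}
\sum_Q\|h_Q\|_2^2\le CT\|G''\|_2^2.
\end{equation}
Put $\tilde\sigma(I)=\sum_Q\sum_nh_Q(s_n,e_n)/f(X_n)$. It differs from
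$\sigma$ by terms with $s_n>T$ and terms with $e_n\le0$. The law of
$I_{s,e}$ on $[0,T]$ does not depend on $e$ when $s>T$, and does not depend
on $s$ when $e\le0$. By (\ref{campbell}) and (\ref{marginals}), the
additional terms are orthogonal to $\Phi$. So we may replace $\sigma$ by
$\tilde\sigma$ in (\ref{goal}).

\smallskip\noindent\emph{Switching.}
Since $e-s\ge u/2$ on $Q$, there is a time $t_Q$ with $s<t_Q<e$ for all
$(s,e)\in Q$. In particular a source has at most one on-period in $Q$. Let
\[
\Delta_Q(s,e,s',e')=h_Q(s,e)+h_Q(s',e')-h_Q(s,e')-h_Q(s',e).
\]
If two independent sources $I,I'$ have on-periods $(s,e)$ and $(s',e')$ in
$Q$, put
\[
U_Q(I,I')=\frac{\mu}{|Q|}\,\frac{\Delta_Q(s,e,s',e')}{f(e-s)f(e'-s')},
\]
and put $U_Q=0$ otherwise. This kernel is bounded and symmetric. From
(\ref{campbell}) and (\ref{marginals}),
\begin{equation}\label{UQ}
\E[U_Q\mid I]=\sum_n\frac{h_Q(s_n,e_n)}{f(X_n)},\qquad
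\E U_Q^2=\frac1{|Q|^2}\int_{Q\times Q}\frac{\Delta_Q^2}{f(e-s)f(e'-s')}
\le\frac{C\|h_Q\|_2^2}{u^2\underline f^2}.
\end{equation}
For a pair of trajectories which both have an on-period in $Q$, call
\emph{switching} the exchange of their parts after $t_Q$. It turns an
independent pair $(I_{s,e},I'_{s',e'})$ into a pair distributed as
$(I_{s,e'},I'_{s',e})$. If a bounded function $\Theta(I,I')$ is invariant
under switching, then $\E\Theta(I_{s,e},I'_{s',e'})$ is symmetric in $e$
and $e'$. Since $\Delta_Q$ is antisymmetric in these variables,
\begin{equation}\label{null}
\E[U_Q\Theta]=\frac1{\mu|Q|}\int_{Q\times Q}\Delta_Q\;\E\Theta(I_{s,e},I'_{s',e'})=0.
\end{equation}

Let $U=\sum_QU_Q$. If all coordinates of $Q'$ precede all coordinates of
$Q$, then $\Theta=U_{Q'}$ is invariant under switching at $t_Q$. So each
$U_Q$ is orthogonal to all but a bounded number of the others, and
(\ref{energy}) and (\ref{UQ}) give
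\begin{equation}\label{Unorm}
\E[U\mid I]=\tilde\sigma(I),\qquad
\E U^2\le\frac{CT\|G''\|_2^2}{u^2\underline f^2}.
\end{equation}
The trace is also invariant under switching. Conditioning on the other
sources, we get from (\ref{null}) that $\E[\Phi\,U(I^j,I^{j'})]=0$ for
$j\ne j'$. Likewise $\E U=0$.

\smallskip\noindent\emph{Projection.}
For $m=1$, (\ref{goal}) follows from $\E\tilde\sigma^2\le\E U^2$. For
$m\ge2$, let $U_0(I,I')=U(I,I')-\tilde\sigma(I)-\tilde\sigma(I')$. The
variables $U_0(I^j,I^{j'})$, $j<j'$, are orthogonal, and
$\E U_0^2\le\E U^2$. Summing $\E[\Phi\,U(I^j,I^{j'})]=0$ over all pairs
gives
\[
\E\Big[\Phi\sum_j\tilde\sigma(I^j)\Big]
=-\frac1{m-1}\,\E\Big[\Phi\sum_{j<j'}U_0(I^j,I^{j'})\Big].
\]
The square of the right side is at most
$\frac m{2(m-1)}\E U^2\le\E U^2$. With (\ref{Unorm}) this proves
(\ref{goal}). \CQFD

\paragraph{\bf Proof of Lemma \ref{lem:single}.}
Write $\xi_n=\xi(s_n)$. It is determined by the periods before $s_n$, and
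for all three processes $\xi(t)=\xi_ne^{-z(t-s_n)}$ on $[s_n,e_n)$. We have
$|a_z|\le1$ and $|g_z|\le1$. Under the Palm distribution, $b_z(s_n)$ has
the law of $z\sum_{q\ge0}e^{-z(Z_1+\dots+Z_q)}$ with i.i.d.\ $Z_i$, whose
$L^2$ norm is at most $z/(1-(\E e^{-2zZ})^{1/2})\le C$. So the Palm second
moment of $\xi_n$ is bounded in each case.

Let $B(t)$ be the integral of $\xi$ from $t$ to the end of the current
on-period, with $B(t)=0$ if the source is off. Then
\[
M(\xi)=\sum_{s_n\in J}\xi_n\Big(\frac{1-e^{-zX_n}}z-\phi(z)\Big)+B(T/2)-B(T).
\]
The summands are martingale differences and $B$ is stationary, so $M(\xi)$
is centered. By (\ref{campbell}) and (\ref{basic}), the sum has variance at
most $CT\,\E\min(X,u)^2\le CTu^{2-\alpha}$, and
\[
\E B(t)^2\le C\int_0^\infty\min(x,u)^2\bar F_\on(x)\,dx\le Cu^{3-\alpha}\le CTu^{2-\alpha}.
\]

For the second assertion, we use the recursion
$\xi_{n+1}=e^{-zZ_n}\xi_n+q_n$, where $q_n=1-e^{-zY_n}$ for $a_z$ and
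$q_n=z$ for $b_z$. In both cases the Palm mean of $q_n$ is $p_z\xi^*$, and
\[
p_z(\xi_n-\xi^*)=\xi_n-\xi_{n+1}+d_n,\qquad
d_n=q_n-p_z\xi^*-\xi_n(1-e^{-zZ_n}-p_z).
\]
The $d_n$ are martingale differences. Their Palm second moment is at most
$Cz$, because $(1-e^{-zZ})^2\le zZ$. Sum over $s_n\in J$. The telescoping
part leaves the values of $\xi$ at the first starts after $T/2$ and after
$T$. These are bounded in $L^2$: for $b_z$, each is at most $z$ plus the
value at the preceding start, which has the Palm distribution. As
$p_z\ge z/C$,
\[
\Big\|\sum_{s_n\in J}(\xi_n-\xi^*)\Big\|_2\le Cu\big(1+\sqrt{Tz}\big)\le C\sqrt{uT}.
\]
This proves the lemma. \CQFD

\paragraph{\bf Proof of Lemma \ref{lem:cross}.}
Let $\hat F(\omega)=\E e^{i\omega Z}$. Since $\PP(Z>x)\le Cx^{-\gamma}$,
\[
1-|\hat F(\omega)|^2\le C|\omega|^\gamma,\qquad
|\hat F(\omega)-1-i\mu\omega|\le C|\omega|^\gamma.
\]
Moreover $|1-\hat F(\omega)|\ge\min(1,|\omega|)/C$. Near zero this follows
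from the second bound. Elsewhere it follows from (A3) and the inequality
$1-{\rm Re}\,\hat F(q\omega)\le q^2(1-{\rm Re}\,\hat F(\omega))$, used with
a fixed large integer $q$.

The reduced second moment measure of $N$ is $\mu^{-1}$ times the two-sided
renewal measure. Abel summation of the geometric series for its Fourier
transform shows that, away from the origin, the spectral measure of $N$ has
density
\[
f_N(\omega)=\frac1{2\pi\mu}\,\frac{1-|\hat F(\omega)|^2}{|1-\hat F(\omega)|^2}.
\]
There is no atom at the origin, because $N(0,t]/t\to1/\mu$ in $L^2$. This
gives the first bound in (\ref{spectra}).

Write $R=R'+\pi_0*N$, where the signed measure $\pi_0$ has density
$\bar F_\on$ on $(0,\infty)$ and mass $-\mu_\on$ at the origin. Then
\[
\int\varphi\,dR'=\sum_n\Big(\int_{s_n}^{e_n}\varphi(t)\,dt-\int_0^\infty\varphi(s_n+x)\bar F_\on(x)\,dx\Big)
\]
is a sum of martingale differences. By (\ref{campbell}) and Parseval's
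identity its variance is at most
\[
\frac1\mu\,\E\int\Big|\int_s^{s+X}\varphi(t)\,dt\Big|^2ds
\le C\int|\hat\varphi(\omega)|^2\,\E\min(X,2/|\omega|)^2\,d\omega.
\]
Thus $f_{R'}\le C|\omega|^{\alpha-2}$. Also
$|\hat\pi_0(\omega)|\le C\min(1,|\omega|^{\alpha-1})$. The second bound in
(\ref{spectra}) now follows from $f_R\le2f_{R'}+2|\hat\pi_0|^2f_N$ and
$\alpha+\gamma>2$.

Since $\gamma\le\alpha$, both bounds imply
\begin{equation}\label{scaled}
f_\nu(\omega)\le Cu\,v(\nu)^2\big(1+|u\omega|^{\gamma-2}1_{\{|u\omega|\le1\}}\big),
\qquad\nu\in\{R,N\}.
\end{equation}
The transfer function of $D$ has modulus at most
$C\min(|u\omega|,|u\omega|^{-1})$, because $\sum_lw_l=0$. The process $a_z$
is bounded by one, and is obtained from $W=R+\mu_\on N$ by the filter
$i\omega/(z+i\omega)$. Hence each $\xi\in\{a_z,DR,DN\}$ is centered, with
$\E\xi(0)^2\le Cv(\xi)^2$ and $f_\xi\le Cu\,v(\xi)^2$. For the function
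$P(\omega)=\E|\int_Je^{-i\omega t}\xi(t)\,dt|^2$ this gives
\begin{equation}\label{periodogram}
\int P(\omega)\,d\omega\le CT\,v(\xi)^2,\qquad\sup_\omega P(\omega)\le CuT\,v(\xi)^2.
\end{equation}

Let $\bar\nu$ be the mean rate of $\nu$, which is $0$ for $R$ and $1/\mu$
for $N$, and let $\tilde\nu=\nu-\bar\nu\,dt$. The difference in
(\ref{diagonal}) equals
\[
\sum_{j\ne j'}\zeta_{jj'}-\Big(\bar\nu+\frac{\tilde\nu_m(J)}{|J|}\Big)\int_J\xi_m\,dt,
\qquad\zeta_{jj'}=\int_J\xi^j\,d\tilde\nu^{j'}.
\]
Each $\zeta_{jj'}$ has conditional mean zero given either of its two
sources. Terms belonging to different unordered pairs are therefore
orthogonal. By (\ref{scaled}) and (\ref{periodogram}),
\[
\E\zeta_{12}^2=\int Pf_\nu\,d\omega\le CuT\,v(\xi)^2v(\nu)^2,
\]
which gives the required bound for the sum. In the remaining product, the
first factor has $L^2$ norm at most $C\sqrt m\,v(\nu)$, by (\ref{scaled})
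and $u\le T$. The second has $L^2$ norm
$\sqrt{mP(0)}\le C\sqrt{muT}\,v(\xi)$. The Cauchy-Schwarz inequality
completes the proof. \CQFD

\section{Proof of Theorem \ref{theo:poisson}}

\paragraph{\bf The lower bound.}
Take $f_0$ and $f_1$ as in the proof of Theorem \ref{theo:main}(ii), with
$\lambda$ in place of $m$ in (\ref{rate}). Consider $m$ on-off sources with
exponential off-periods of mean $m/\lambda$. Then $m/\mu\le\lambda$, so
Lemma \ref{lem:info} gives (\ref{tv}) with $\lambda$ in place of $m$,
however large $m$ is.

Let $m\to\infty$. A given source has an on-period meeting $[0,T]$ with
probability $O(1/m)$, and more than one with probability $O(1/m^2)$. The
total mean measure of the on-periods is $(m/\mu)\,ds\,F_\on(dx)$, and
$m/\mu\to\lambda$. By the Poisson limit theorem, the finite-dimensional
laws of $I_m$ converge to those of $S$. The total variation distance on
path space is the supremum of the distances between finite-dimensional
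laws, so the bound $1/3$ passes to the limit.

\paragraph{\bf The upper bound.}
Fix a nonzero smooth function $\varphi\ge0$ with compact support in
$(0,1)$, and let $g(x)=\varphi(x)-\varphi(x-1)$. For an integer $u$, put
$L=\lfloor T/u\rfloor-4$ and
\[
B_i=\sum_{t\in\mathbb Z}g(t/u-i)\,S(t),\qquad
\Lambda(u)=\frac1L\sum_{i=0}^{L-1}B_iB_{i+3},\qquad
\hat\alpha(u)=3-\log_2\frac{\Lambda(2u)}{\Lambda(u)}.
\]
The $B_i$ are wavelet-type coefficients as in \cite{FRS}. We multiply
coefficients with separated supports, instead of squaring them, so that
short lags do not enter the mean.

Let $u\to\infty$ with $u=O(u_*)$. Since $\sum_tg(t/u)=0$, the $B_i$ are
centered. The covariance of $S$ at lag $x\ge0$ is $\lambda r(x)$, where
\[
r(x)=\int_x^\infty\bar F_\on(y)\,dy
=\frac{\kappa}{\alpha-1}x^{1-\alpha}+O(x^{1-\alpha-\beta}).
\]
Only lags between $u$ and $5u$ occur in $\E B_0B_3$. By Poisson summation,
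Riemann sums of smooth compactly supported functions converge faster than
any power of the mesh. Hence
\[
\E\Lambda(u)=\frac{\lambda\kappa u^{3-\alpha}}{\alpha-1}
\Big(\iint g(x)g(y)(3+y-x)^{1-\alpha}\,dx\,dy+O(u^{-\beta})\Big).
\]
With $d=y-x$, the double integral equals
\[
\iint\varphi(x)\varphi(y)\big[2(3+d)^{1-\alpha}-(2+d)^{1-\alpha}-(4+d)^{1-\alpha}\big]\,dx\,dy.
\]
By strict convexity it is negative, and it is bounded away from zero for
$\alpha\in[\gamma,\gamma']$.

Let $c_q=\E B_0B_q$. From $r(x)\le C\min(1,x^{1-\alpha})$ we get
$|c_q|\le c_0\le C\lambda u^{3-\alpha}$. For $q\ge3$ we may subtract the
constant $r(qu)$ from $r$ in the double sum for $c_q$, and this gives
$|c_q|\le C\lambda u^3\bar F_\on((q-2)u)\le C\lambda u^{3-\alpha}q^{-\alpha}$.
Thus $\sum_qc_q^2\le C\lambda^2u^{6-2\alpha}$.

Each $B_i$ is the Poisson integral of
$k_i(s,x)=\sum_{t\in[s,s+x)\cap\mathbb Z}g(t/u-i)$, and $|k_i|\le Cu$. If
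$k_ik_{i+3}\ne0$, the session meets both supports without covering the
first one. So $x>u$ and $ui<s<u(i+2)$, which allows at most two values of
$i$ for each session. The cumulant formula for Poisson integrals now gives
\begin{align*}
\Var\Lambda(u)&\le\frac2L\sum_qc_q^2
+\frac\lambda{L^2}\iint\Big(\sum_{i=0}^{L-1}k_ik_{i+3}\Big)^2ds\,F_\on(dx)\\
&\le C\,\frac{\lambda^2u^{6-2\alpha}}L+C\,\frac{\lambda Tu^{4-\alpha}}{L^2}
\le C(\lambda u^{3-\alpha})^2\Big(\frac uT+\frac{u^\alpha}{\lambda T}\Big).
\end{align*}
This proves (\ref{fixedscale}) with $\lambda$ in place of $m$. Finally,
choose the scale as in (\ref{uhat}), with $n$ replaced by
$\sum_{1\le t\le T}S(t)=(1+o_P(1))\lambda T\mu_\on$. The last paragraph of
the proof of Theorem \ref{theo:main}(i) then applies unchanged. \CQFD

\end{document}
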